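# The Threshold of Two

Claude

*Autonomous unpublished manuscript*

## Approximating Multistage Linear Robustness Optimization under the $\ell_1$-Wasserstein Distance with Unrestricted Support

Robustness optimization, introduced by Long, Sim and Zhou, seeks the least fragile decisions that meet a cost target. We study its complexity in multistage linear optimization from $S$ sample paths with arbitrary dependence over time. The recourse is fixed and continuous, the support is unrestricted, and the distance is type-1 Wasserstein with the $\ell_1$-norm. The two-stage problem is known to be a linear program. We prove that for every fixed number of stages from three onward, the approximation threshold is exactly two, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For each fixed $\epsilon>0$, a randomized polynomial-time algorithm meets the target with at most $2+\epsilon$ times the optimal fragility, and any smaller constant than two is NP-hard even with two sample paths.

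The running time remains polynomial for an arbitrary horizon if the distance in the guarantee is increased by a fixed fraction $\delta$ of the diameter of the data. For the corresponding distributionally robust problem, the price of robustness can be approximated within $2+\epsilon$ in randomized polynomial time if either the horizon is fixed or the radius is at least a fixed fraction of the diameter. The factor two is again best possible. The main tool is a scenario tree that depends only on the data and has $N(S/\delta)^{O(\epsilon^{-2}\log(1/\delta))}$ paths, where $N$ is the total number of uncertain parameters.

*Key words*: robustness optimization, robust satisficing, multistage optimization, scenario trees, approximation algorithms

*History*: January 2027.

## 1. Introduction

> "A tree too wide to embrace grows from a tiny sprout (合抱之木，生於毫末)" – Lao Tzu

A decision maker who plans over many periods usually holds a modest collection of past trajectories. Optimizing against them directly is misleading. The first observation typically identifies the trajectory, so the optimized plan behaves as if the future were known. Such a plan also prescribes nothing for a trajectory that has not been seen.

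Long et al. (2020) propose a remedy for overfitting called robustness optimization, and later robust satisficing. The decision maker names a cost target. The model then minimizes the *fragility*, which is the rate at which the expected cost may exceed the target as the distribution moves away from the empirical one. For two-stage problems with complete recourse, they show that scenario-wise lifted affine recourse adaptation is feasible at every attainable target, and exact when the recourse is one-dimensional. For dynamic problems they assume independence across periods, and they point out that data seldom justify this assumption. Their work thus raises a basic question: can a multistage policy of nearly minimal fragility be computed efficiently from the sample paths alone?

The same question arises in distributionally robust optimization over Wasserstein balls (Mohajerin Esfahani and Kuhn 2018). The closest tractability result is due to Hanasusanto and Kuhn (2018). They reduce the two-stage problem with fixed recourse costs, an $\ell_1$-type metric and no support constraints to a linear program. For more stages, the dynamic programming methods of Duque and Morton (2020), Zhang and Sun (2022) and Gao et al. (2024) rely on stagewise independence. Bertsimas et al. (2023) allow arbitrary dependence in a type-$\infty$ model, prove asymptotic optimality, and compute with restricted policies. Scenario trees accommodate dependence as well (see, e.g., Heitsch and Römisch 2009, Pflug and Pichler 2012), but the standard sampling constructions grow exponentially with the horizon (Shapiro and Nemirovski 2005). We are not aware of an earlier polynomial-time constant-factor guarantee against all policies in the multistage model considered here.

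In this paper, we give such a guarantee and determine the best constant. Throughout, the recourse is fixed and continuous, the support is $\mathbb R^N$, and the distance is type-1 Wasserstein with the $\ell_1$-norm. For any fixed horizon, one linear program of polynomial size yields a policy that meets the target with at most $2+\epsilon$ times the least fragility. For an arbitrary horizon the same holds after adding a fixed fraction of the diameter of the data to the distance. The construction is randomized. A factor below two is NP-hard already for three stages and two sample paths. Some restriction on the horizon or some slack is necessary, since without either, every constant factor is NP-hard.

The heart of the paper is a statement about data alone. From $S$ paths we build a small tree along which any new path can be followed, as it unfolds, with a detour factor of $2+\epsilon$ and a small additive error. For fixed accuracy, the procedure that follows the path needs only $O(\log S)$ bits of information about it, however long it is. This is what makes the tree polynomial in size.

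The construction borrows from several fields. It uses multiplicative weights for vector payoffs (Blackwell 1956, Littlestone and Warmuth 1994) and random queries as in label-efficient prediction (Cesa-Bianchi et al. 2005, Castro et al. 2023). Shared randomness also appears in zero-delay coding (Linder and Lugosi 2001), and we limit it by the sampling argument of Newman (1991). The improvement from three to two by leaving the list of candidates parallels density estimation (Bousquet et al. 2019). A similar two-point inequality occurs in randomized voting (Anshelevich and Postl 2017). Our results concern complexity: the exponents are large, and we make no claim about numerical performance.

**Notation.** We write $[S]=\{1,\dots,S\}$, $a^+=\max\{a,0\}$, and $\|\cdot\|$ for the $\ell_1$-norm. The $i$th unit vector is $\boldsymbol e_i$. Superscripts index periods, so $\boldsymbol z^t$ is the block of $\boldsymbol z$ in period $t$ and $\boldsymbol z^{[t]}=(\boldsymbol z^1,\dots,\boldsymbol z^t)$. For $\boldsymbol v\in\mathbb R^S$, $\bar v$ is the average of its entries. The set $\mathcal P$ contains the distributions on $\mathbb R^N$ with finite mean. An expectation is $+\infty$ if its positive part is not integrable, and $\inf\emptyset=+\infty$. All data are rational, with total encoding length $|I|$. The accuracy parameters $\epsilon$ and $\delta$ are reciprocals of integers.

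## 2. Motivating Multistage Robustness Optimization

A here-and-now decision $\boldsymbol x$ in a polyhedron $\mathcal X$ is followed by $T$ periods. In period $t$, a nonempty block $\boldsymbol z^t$ of $\boldsymbol z\in\mathbb R^N$ is revealed, and then the block $\boldsymbol y^t$ of the recourse $\boldsymbol y\in\mathbb R^P$ is chosen. Thus $T=1$ is the two-stage model. Coordinates are ordered by period, and $t(i)$ is the period of coordinate $i$. As in Long et al. (2020), let
$$\boldsymbol A(\boldsymbol z)=\boldsymbol A_0+\sum_{i\in[N]}\boldsymbol A_iz_i,\qquad \boldsymbol b(\boldsymbol z)=\boldsymbol b_0+\sum_{i\in[N]}\boldsymbol b_iz_i,\qquad \boldsymbol c(\boldsymbol z)=\boldsymbol c_0+\sum_{i\in[N]}\boldsymbol c_iz_i .$$

**Definition 1 (Policy).** A policy $\pi$ consists of $\boldsymbol x\in\mathcal X$ and a Borel function $\boldsymbol y(\cdot)$ such that $\boldsymbol y^t(\boldsymbol z)$ depends only on $\boldsymbol z^{[t]}$ and
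$$\boldsymbol A(\boldsymbol z)\boldsymbol x+\boldsymbol B\boldsymbol y(\boldsymbol z)\ge\boldsymbol b(\boldsymbol z)\qquad\forall\boldsymbol z\in\mathbb R^N .$$
Its cost is $f_\pi(\boldsymbol z)=\boldsymbol c(\boldsymbol z)^\top\boldsymbol x+\boldsymbol d^\top\boldsymbol y(\boldsymbol z)$.

We impose no structure or sign conditions on $\boldsymbol B$ and $\boldsymbol d$. The data are paths $\hat{\boldsymbol z}_1,\dots,\hat{\boldsymbol z}_S$ with $S\ge2$, empirical distribution $\hat{\mathbb P}$, and diameter $D=\max_{s,s'}\|\hat{\boldsymbol z}_s-\hat{\boldsymbol z}_{s'}\|$. Let $W(\mathbb P,\hat{\mathbb P})$ be the least expected $\ell_1$-distance over all couplings of $\mathbb P$ and $\hat{\mathbb P}$. The robustness optimization problem is
$$\kappa(\tau)=\inf_{\pi,\;k\ge0}\Big\{k\ \Big|\ \mathbb E_{\mathbb P}[f_\pi(\tilde{\boldsymbol z})]-\tau\le kW(\mathbb P,\hat{\mathbb P})\quad\forall\,\mathbb P\in\mathcal P\Big\},\tag{1}$$
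and the distributionally robust problem is
$$Z_r=\inf_\pi\ \sup_{\mathbb P\in\mathcal P:\ W(\mathbb P,\hat{\mathbb P})\le r}\mathbb E_{\mathbb P}[f_\pi(\tilde{\boldsymbol z})].\tag{2}$$
We call $Z_r-Z_0$ the price of robustness.

We say that $(\boldsymbol v,k)$, with $k\ge0$, *certifies* $\pi$ if
$$f_\pi(\boldsymbol z)\le v_s+k\|\boldsymbol z-\hat{\boldsymbol z}_s\|\qquad\forall\boldsymbol z\in\mathbb R^N,\ s\in[S].\tag{3}$$
The following standard reformulation is the first step in Theorem 3 of Long et al. (2020).

**Proposition 1.** *If $(\boldsymbol v,k)$ certifies $\pi$, then $\mathbb E_{\mathbb P}[f_\pi]\le\bar v+kW(\mathbb P,\hat{\mathbb P})$ for all $\mathbb P\in\mathcal P$. Conversely, suppose that $\pi$ and $k\ge0$ satisfy the constraint in (1) for all finitely supported $\mathbb P$. Then $(\boldsymbol v,k)$ certifies $\pi$ for some $\boldsymbol v$ with $\bar v\le\tau$.*

With two stages, the recourse is chosen after $\boldsymbol z$ is fully known, and each sample can be treated separately. With more stages this fails. For example, let $T=2$, and let the cost be $|y-z^2|$, where $y$ is chosen in period 1. Take the samples $(\nu,1)$ and $(-\nu,-1)$ for a small $\nu>0$. The target $0$ forces $y=1$ after observing $\nu$. The path $(\nu,-1)$ then costs $2$, although it is only $2\nu$ away from the second sample. Hence $\kappa(0)\ge1/\nu$, even though the cost is 1-Lipschitz in $\boldsymbol z$ for each $y$.

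Fragility therefore depends on paths that begin like one sample and continue like another. There are $S^T$ ways to recombine the samples period by period, and there are also all the paths in between. We need a small set of paths that can stand in for all of them.

## 3. Tracking-based Recourse Adaptation

For a finite set of paths $\mathcal T\subset\mathbb R^N$, consider the following linear system. It has a plan $\boldsymbol y_{\boldsymbol w}$ for each $\boldsymbol w\in\mathcal T$, and corrections $\boldsymbol g_{i,+}$ and $\boldsymbol g_{i,-}$ for a unit increase and a unit decrease of $z_i$:
$$
\begin{aligned}
&\boldsymbol A(\boldsymbol w)\boldsymbol x+\boldsymbol B\boldsymbol y_{\boldsymbol w}\ge\boldsymbol b(\boldsymbol w)&&\forall\boldsymbol w\in\mathcal T\\
&\boldsymbol c(\boldsymbol w)^\top\boldsymbol x+\boldsymbol d^\top\boldsymbol y_{\boldsymbol w}\le v_s+k\|\boldsymbol w-\hat{\boldsymbol z}_s\|&&\forall\boldsymbol w\in\mathcal T,\ s\in[S]\\
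&\boldsymbol y^t_{\boldsymbol w}=\boldsymbol y^t_{\boldsymbol w'}&&\text{whenever }\boldsymbol w^{[t]}=\boldsymbol w'^{[t]}\\
&\pm\boldsymbol A_i\boldsymbol x+\boldsymbol B\boldsymbol g_{i,\pm}\ge\pm\boldsymbol b_i,\qquad\pm\boldsymbol c_i^\top\boldsymbol x+\boldsymbol d^\top\boldsymbol g_{i,\pm}\le k&&\forall i\in[N]\\
&\boldsymbol g^t_{i,\pm}=\boldsymbol 0&&\forall i\in[N],\ t<t(i)\\
&\boldsymbol x\in\mathcal X,\ k\ge0.
\end{aligned}\tag{4}
$$
The third line makes $\mathcal T$ a scenario tree. The corrections are related to the segregated decision rules of Chen et al. (2008). They are also the multistage counterpart of the Lipschitz constraints of Hanasusanto and Kuhn (2018).

**Proposition 2 (Relaxation).** *If $(\boldsymbol v,k)$ certifies a policy, then for every finite $\mathcal T$, System (4) has a solution with the same $\boldsymbol x$, $\boldsymbol v$ and $k$.*

To recover a policy from (4), we follow the realized path along the tree and correct the difference. Let $\mathcal G=\prod_{i\in[N]}\{\hat z_{s,i}\mid s\in[S]\}$ be the grid of observed values. A map $\boldsymbol w:\mathcal G\to\mathcal T$ is *causal* if $\boldsymbol w^t(\boldsymbol z)$ depends only on $\boldsymbol z^{[t]}$.

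**Definition 2 (Tracker).** For $\alpha\ge1$ and $\eta\ge0$, an $(\alpha,\eta)$-tracker on $\mathcal T$ is a list of causal maps $\boldsymbol w_1,\dots,\boldsymbol w_L:\mathcal G\to\mathcal T$ such that, for all $\boldsymbol z\in\mathcal G$ and $s\in[S]$,
$$\frac1L\sum_{l\in[L]}\Big(\|\boldsymbol z-\boldsymbol w_l(\boldsymbol z)\|+\|\boldsymbol w_l(\boldsymbol z)-\hat{\boldsymbol z}_s\|\Big)\le\alpha\|\boldsymbol z-\hat{\boldsymbol z}_s\|+\eta.\tag{5}$$

In words, traveling from $\boldsymbol z$ to any sample by way of the tree is only a bounded detour.

**Proposition 3 (Rounding).** *A solution of (4) and an $(\alpha,\eta)$-tracker on $\mathcal T$ yield a policy $\pi$ with*
$$\mathbb E_{\mathbb P}[f_\pi]\le\bar v+k\big(\alpha W(\mathbb P,\hat{\mathbb P})+\eta\big)\qquad\forall\,\mathbb P\in\mathcal P.$$
*Evaluating the policy takes at most $(N+1)L$ evaluations of the causal maps and polynomial additional work.*

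Choosing the nearest sample in each period gives a $(3,0)$-tracker with up to $S^T$ paths. Our main construction improves the factor to $2+\epsilon$. With a small additive error, it also removes the horizon from the exponent.

**Theorem 1 (Small trackers).** *Let $\epsilon\in(0,1]$. A randomized algorithm, given only the sample paths and their division into periods, constructs either of the following with probability at least $1-2^{-N}$.*

*(a) For any given $\delta\in(0,1/2]$, a $(2+\epsilon,\delta D)$-tracker with*
$$|\mathcal T|\le\Theta_a=N\,(S/\delta)^{O(\epsilon^{-2}\log(1/\delta))}.$$

*(b) A $(2+\epsilon,0)$-tracker with*
$$|\mathcal T|\le\Theta_b=\Big(N\,(S/\epsilon)^{O(\epsilon^{-2}\log(2/\epsilon))}\Big)^T.$$

*The implied constants are absolute. The expected running time is polynomial in $|I|$ and the respective bound $\Theta_a$ or $\Theta_b$.*

### 3.1. A tracking procedure with little feedback

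We describe the procedure for a nonempty subset $\mathcal C\subseteq[S]$ of the samples, with diameter $D_{\mathcal C}$. Part (a) uses $\mathcal C=[S]$. If $D_{\mathcal C}=0$, the procedure returns the common sample. Otherwise, fix a reference sample $s_1\in\mathcal C$ and set
$$\alpha=2+\epsilon,\qquad\beta=\frac{\epsilon}{28},\qquad\sigma=\lceil\log_2S\rceil,\qquad\Gamma=\frac{96\sigma}{\beta\epsilon},\qquad K=\Big\lceil\log_2\frac6\delta\Big\rceil,$$
$$\rho_n=\frac{2^n\delta D_{\mathcal C}}3,\qquad\lambda_n=\frac{2\sigma}{\beta\rho_n}\qquad(n=0,\dots,K).$$

**Cells.** Let $\mathcal B$ be the smallest box containing the samples in $\mathcal C$. We first project the input onto $\mathcal B$, and hence consider $\boldsymbol z\in\mathcal G\cap\mathcal B$. Cut each side of $\mathcal B$ at the grid values. Then cut each piece into the fewest equal *cells* of length at most $1/(9\lambda_0)$. List the cells coordinate by coordinate, and let $h_u$ be the length of cell $u$.

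For a cell $u$ of coordinate $i$, put $z[u]=1$ if the cell lies below $z_i$, and $z[u]=0$ otherwise. Then
$$\|\boldsymbol z-\boldsymbol z'\|=\sum_uh_u\big|z[u]-z'[u]\big|\qquad\forall\boldsymbol z,\boldsymbol z'\in\mathcal G\cap\mathcal B.$$
In every cell, both bits occur among the samples in $\mathcal C$. The procedure outputs a number $w[u]\in[0,1]$ for each cell. The coordinate $w_i$ is the lower end of side $i$ plus the sum of $h_uw[u]$ over the cells of that side.

**Phases.** A *seed* is a list of independent numbers $\xi_u$, uniform on $[0,1]$. The cells are processed in order, in phases $n=0,\dots,K-1$. At the start of a phase, each sample in $\mathcal C$ receives weight 1 and a counter called the *charge* is set to 0. In phase $n$, cell $u$ is processed as follows.

1. Let $m$ be the bit that carries at least half of the total weight in this cell, with ties going to 0. The samples with the other bit form the *minority*. Let $\mu\in(0,1/2]$ be their share of the weight, and put
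$$j=\lceil\log_2(1/\mu)\rceil,\qquad q=(2\mu-\tfrac12)^+,\qquad\theta=\alpha-1+2q.$$
2. Output the number $w[u]\in[0,1]$ at distance $q$ from $m$.
3. *Decay.* If $\xi_u<\lambda_nh_u\theta$, divide the minority weights by $1+\beta$.
4. *Query.* If $\lambda_nh_u\theta\le\xi_u<\lambda_nh_u(\theta+2\alpha/j)$, read the answer $\chi=|z[u]-m|$. If $\chi=1$, multiply the minority weights by $(1+\beta)^j$ and add $j$ to the charge. If $\chi=0$, add $2^{1-j}$ to the charge.
5. If the charge is at least $\Gamma$, the phase is *completed*.

Once all $K$ phases are completed, the procedure outputs $w[u]=\hat z_{s_1}[u]$ in the remaining cells. For each seed, the resulting map is causal.

Call a cell *active* if $\xi_u<9\lambda_0h_u$. Since $\theta\le\alpha\le3$, decays and queries occur only in active cells.

**Lemma 1 (Accuracy).** *For all $\boldsymbol z\in\mathcal G\cap\mathcal B$ and $s\in\mathcal C$, the output $\boldsymbol w$ satisfies*
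$$\mathbb E_{\boldsymbol\xi}\big[\|\boldsymbol z-\boldsymbol w\|+\|\boldsymbol w-\hat{\boldsymbol z}_s\|\big]\le\alpha\|\boldsymbol z-\hat{\boldsymbol z}_s\|+\delta D_{\mathcal C}/3.$$

**Lemma 2 (Few outputs).** *For a fixed seed with at most $M$ active cells, the procedure has at most $\big(3(M+1)2^\Gamma\big)^K$ outputs over all possible sequences of answers.*

The role of $j$ is essential. Learning that the path agrees with a minority of weight about $2^{-j}$ costs $j$ bits. We therefore query such cells $j$ times less often and react $j$ times more strongly. To first order the expected update is unchanged, while the information used stays proportional to the weighted disagreement between the path and the samples.

## 4. Approximability of the Multistage Models

### 4.1. Robustness optimization problem

We minimize $k$ subject to (4) and $\bar v\le\tau$, using the tree of Theorem 1, and then round the solution.

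**Theorem 2.** *Let $\epsilon\in(0,1]$. Take either (a) $\eta=\delta D$ and $\Theta=\Theta_a$ for a given $\delta\in(0,1/2]$, or (b) $\eta=0$ and $\Theta=\Theta_b$. In expected time polynomial in $|I|$ and $\Theta$, a randomized algorithm either correctly reports $\kappa(\tau)=+\infty$, or returns a number $\underline k\le\kappa(\tau)$ and a policy $\pi$. With probability at least $1-2^{-N}$, a returned policy satisfies*
$$\mathbb E_{\mathbb P}[f_\pi]-\tau\le\underline k\,\big((2+\epsilon)W(\mathbb P,\hat{\mathbb P})+\eta\big)\qquad\forall\,\mathbb P\in\mathcal P.$$

For fixed $\epsilon$ and $T$, option (b) takes polynomial time, keeps the target unchanged, and gives $\underline k\le\kappa(\tau)\le(2+\epsilon)\underline k$. For fixed $\epsilon$ and $\delta$, option (a) takes polynomial time with the horizon, the dimensions and the sample size all part of the input. In both cases the comparison is with all policies of Definition 1.

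### 4.2. Distributionally robust optimization problem

**Corollary 1.** *Let $\epsilon\in(0,1]$ and $r>0$, and suppose $Z_0>-\infty$ and $Z_r<+\infty$. With probability at least $1-2^{-N}$, a randomized algorithm returns a number $V$ and a policy whose worst-case expected cost at radius $r$ is at most $V$, where*
$$Z_r\le V\le\min\big\{Z_{(2+\epsilon)r},\ Z_0+(2+\epsilon)(Z_r-Z_0)\big\}.$$
*For fixed $\epsilon$, the expected running time is polynomial if either $T$ or $D/r$ is bounded by a constant. If costs are nonnegative, then $V\le(2+\epsilon)Z_r$.*

A radius comparable to the diameter is natural for long paths. Suppose the true distribution is uniform on $\{-1,1\}^N$. Then $D\le2N$, while the expected distance from a fresh path to the nearest sample is at least $N-\sqrt{2N\ln S}$. When $\ln S=o(N)$, every ball that contains the true distribution therefore has radius at least $(1/2-o(1))D$.

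### 4.3. Limits of approximation

The factor two belongs to the problem itself and cannot be improved by another method.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $T\ge2$. For instances with $S=2$ and nonnegative costs, it is NP-hard to distinguish between the following cases:*

*(i) $\kappa(0)\le1$ and $Z_{D/4}\le D/4$;*

*(ii) $\kappa(\tau)\ge2-\gamma-4\tau/D$ for every $\tau$, and $Z_{D/4}\ge(2-\gamma)D/4$.*

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm estimates $\kappa(\tau)$ or $Z_r$ within a constant factor below two. This remains so if the target may be relaxed by a sufficiently small fixed multiple of $D$.

The restrictions in Theorem 2 are also necessary. The Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some constants $c_1,c_2>0$, no randomized algorithm running in time $O(2^{c_1n})$ distinguishes satisfiable 3-SAT formulas with $n$ variables and $O(n)$ clauses from those in which every assignment violates more than a fraction $c_2$ of the clauses.

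**Theorem 4.** *Fix an integer $\alpha\ge1$, and let $\delta_T=1/\big(4T(72\alpha)^T\big)$. Consider the task of distinguishing $\kappa(0)\le1$ from $\kappa(\delta_TD)>\alpha$.*

*(i) The task is NP-hard when $T$ is part of the input.*

*(ii) Under Gap-ETH, there is $c>0$ such that, for every sufficiently large fixed $T$, no randomized algorithm solves the task in time $O(|I|^{cT})$.*

Since $\kappa(0)\ge\kappa(\delta_TD)$, part (i) excludes every constant factor when there is neither slack nor a bound on the horizon. Either option of Theorem 2 solves the task for $\alpha=3$, and $\log(1/\delta_T)$ is proportional to $T$. Hence, under Gap-ETH, the exponents $\log(1/\delta)$ in (a) and $T$ in (b) both have the optimal order. Appendix B shows that the assumption on the support cannot be dropped either.

## A. Proof of Results

**Proof of Proposition 1.** Any coupling of $\mathbb P$ and $\hat{\mathbb P}$ can be written as $(\tilde{\boldsymbol z},\hat{\boldsymbol z}_{\tilde s})$ with $\tilde s$ uniform on $[S]$. Integrating (3) and taking the infimum over couplings proves the first claim.

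For the converse, apply the constraint to the uniform distribution on arbitrary points $\boldsymbol z_1,\dots,\boldsymbol z_S$. This gives
$$\frac1S\sum_{s\in[S]}\big(f_\pi(\boldsymbol z_s)-k\|\boldsymbol z_s-\hat{\boldsymbol z}_s\|\big)\le\tau.$$
Hence the numbers $v_s=\sup_{\boldsymbol z}\{f_\pi(\boldsymbol z)-k\|\boldsymbol z-\hat{\boldsymbol z}_s\|\}$ are finite and satisfy $\bar v\le\tau$. $\square$

**Proof of Proposition 2.** The plans $\boldsymbol y_{\boldsymbol w}=\boldsymbol y(\boldsymbol w)$ satisfy the first three lines of (4). To find the corrections, fix $i$ and a sign. For $n=1,2,\dots$, let
$$\boldsymbol g_n=\frac{\boldsymbol y(\hat{\boldsymbol z}_1\pm n\boldsymbol e_i)-\boldsymbol y(\hat{\boldsymbol z}_1)}n.$$
Then $\boldsymbol g_n^t=\boldsymbol 0$ for $t<t(i)$. Feasibility and (3) at the point $\hat{\boldsymbol z}_1\pm n\boldsymbol e_i$ give
$$\pm\boldsymbol A_i\boldsymbol x+\boldsymbol B\boldsymbol g_n\ge\pm\boldsymbol b_i-\frac{\boldsymbol A(\hat{\boldsymbol z}_1)\boldsymbol x+\boldsymbol B\boldsymbol y(\hat{\boldsymbol z}_1)-\boldsymbol b(\hat{\boldsymbol z}_1)}n,$$
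$$\pm\boldsymbol c_i^\top\boldsymbol x+\boldsymbol d^\top\boldsymbol g_n\le k+\frac{v_1-f_\pi(\hat{\boldsymbol z}_1)}n.$$
The right-hand sides for which a linear system is solvable form a closed polyhedral cone. The limiting system as $n\to\infty$ therefore has a solution, which we take as $\boldsymbol g_{i,\pm}$. $\square$

**Proof of Proposition 3.** For $\boldsymbol\zeta\in\mathbb R^N$, let $\boldsymbol g(\boldsymbol\zeta)=\sum_i\big(\zeta_i^+\boldsymbol g_{i,+}+(-\zeta_i)^+\boldsymbol g_{i,-}\big)$. By (4), $\boldsymbol g^t(\boldsymbol\zeta)$ depends only on $\boldsymbol\zeta^{[t]}$, and
$$\sum_i\zeta_i\boldsymbol A_i\boldsymbol x+\boldsymbol B\boldsymbol g(\boldsymbol\zeta)\ge\sum_i\zeta_i\boldsymbol b_i,\qquad\sum_i\zeta_i\boldsymbol c_i^\top\boldsymbol x+\boldsymbol d^\top\boldsymbol g(\boldsymbol\zeta)\le k\|\boldsymbol\zeta\|.\tag{6}$$
Thus, if a plan is feasible at $\boldsymbol w$, adding $\boldsymbol g(\boldsymbol z-\boldsymbol w)$ makes it feasible at $\boldsymbol z$ and raises the cost by at most $k\|\boldsymbol z-\boldsymbol w\|$. For $\boldsymbol z\in\mathcal G$, define
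$$\hat{\boldsymbol y}(\boldsymbol z)=\frac1L\sum_{l\in[L]}\Big(\boldsymbol y_{\boldsymbol w_l(\boldsymbol z)}+\boldsymbol g\big(\boldsymbol z-\boldsymbol w_l(\boldsymbol z)\big)\Big).$$
This is feasible at $\boldsymbol z$. By causality and the third line of (4), its $t$th block depends only on $\boldsymbol z^{[t]}$. By (4) and (5), its cost is at most $v_s+k(\alpha\|\boldsymbol z-\hat{\boldsymbol z}_s\|+\eta)$ for every $s$.

For general $\boldsymbol z$, let $\boldsymbol z^\circ$ be its projection onto the smallest box containing $\mathcal G$. Round each $z_i^\circ$ at random to one of its two neighboring grid values, preserving its mean. Use a single uniform threshold for all coordinates. The resulting point $\tilde{\boldsymbol z}\in\mathcal G$ takes at most $N+1$ values, and the law of $\tilde{\boldsymbol z}^{[t]}$ depends only on $\boldsymbol z^{[t]}$. The function $|\cdot-\hat z_{s,i}|$ is affine between neighboring grid values, so
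$$\mathbb E\|\tilde{\boldsymbol z}-\hat{\boldsymbol z}_s\|=\|\boldsymbol z^\circ-\hat{\boldsymbol z}_s\|=\|\boldsymbol z-\hat{\boldsymbol z}_s\|-\|\boldsymbol z-\boldsymbol z^\circ\|.$$

Define $\boldsymbol y(\boldsymbol z)=\mathbb E[\hat{\boldsymbol y}(\tilde{\boldsymbol z})]+\boldsymbol g(\boldsymbol z-\boldsymbol z^\circ)$. The constraints and the cost are jointly affine in $(\boldsymbol z,\boldsymbol y)$ for fixed $\boldsymbol x$, and $\mathbb E[\tilde{\boldsymbol z}]=\boldsymbol z^\circ$. Together with (6), this shows that $(\boldsymbol x,\boldsymbol y(\cdot))$ is a policy. Since $\alpha\ge1$, it is certified by $(\boldsymbol v+k\eta\boldsymbol 1,\alpha k)$. Proposition 1 completes the proof. $\square$

**Proof of Lemma 1.** Fix $\boldsymbol z$ and $s$, and define
$$\psi_s[u]=\big|z[u]-w[u]\big|+\big|w[u]-\hat z_s[u]\big|-\alpha\big|z[u]-\hat z_s[u]\big|.$$
By the triangle inequality within each coordinate,
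$$\|\boldsymbol z-\boldsymbol w\|+\|\boldsymbol w-\hat{\boldsymbol z}_s\|-\alpha\|\boldsymbol z-\hat{\boldsymbol z}_s\|\le\sum_uh_u\psi_s[u].$$
It suffices to show that the last sum has expectation at most $\rho_0$.

*Step 1: the weighted average.* Consider a cell processed in phase $n$, and condition on the seed entries of earlier cells. We drop the index $u$ and write $\lambda=\lambda_n$. Define $\chi=|z[u]-m|$ whether or not it is read. Let $p_{s'}$ be the normalized weights, and set
$$\bar\psi=\sum_{s'\in\mathcal C}p_{s'}\psi_{s'},\qquad\ell=\sum_{s'\in\mathcal C}p_{s'}\big|z[u]-\hat z_{s'}[u]\big|.$$
Then $\ell=\mu$ if $\chi=0$, and $\ell=1-\mu\ge1/2$ if $\chi=1$. Direct calculation gives
$$\bar\psi+\epsilon\ell=\begin{cases}2q(1-\mu)-\mu&\text{if }\chi=0,\\ 3\mu-1-2\mu q&\text{if }\chi=1.\end{cases}$$
For $\mu\le1/4$ we have $q=0$, and both expressions are negative. For $\mu\ge1/4$, both equal $-(2\mu-1)^2$. Hence
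$$\bar\psi\le-\epsilon\ell.\tag{7}$$
The value of $\psi$ for a minority sample exceeds that for a majority sample by $1-2q-\alpha+2\alpha\chi=2\alpha\chi-\theta$. With $J$ the indicator that $s$ is in the minority, we obtain
$$\psi_s-\bar\psi=(J-\mu)(2\alpha\chi-\theta).\tag{8}$$

*Step 2: the change in weight.* Let $Y=\ln p_s$ and $a=\ln(1+\beta)\in[\beta/2,\beta]$. We use $\ln(1+x)\le x$ in both cases below. A decay has probability $\lambda h\theta$ and changes $Y$ by
$$-aJ-\ln\big(1-\mu(1-e^{-a})\big)\ge-a(J-\mu)-\mu a^2/2.$$
A query with answer 1 has probability $2\alpha\lambda h\chi/j$ and changes $Y$ by
$$jaJ-\ln\big(1+\mu(e^{ja}-1)\big)\ge ja(J-\mu)-\tfrac12\mu j^2a^2e^{ja}\ge ja(J-\mu)-ja^2.$$
The last inequality holds because $\mu<2^{1-j}$, so that $\frac12\mu je^{ja}\le j\big((1+\beta)/2\big)^j\le j(0.6)^j\le1$.

Nothing else changes $Y$. By (8),
$$\mathbb E[\Delta Y]\ge\lambda ha\Big(\psi_s-\bar\psi-a\big(\theta\mu/2+2\alpha\chi\big)\Big).$$
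We have $\theta\mu/2+2\alpha\chi\le1.5\mu+6\chi\le14\ell$ and $14a\le\epsilon/2$. Using (7),
$$\mathbb E[\Delta Y]\ge\lambda ha\,(\psi_s+\epsilon\ell/2).\tag{9}$$

*Step 3: the charge.* Since $2^{1-j}\le2\mu$ and $j\ge1$, the expected increase in the charge is
$$\frac{2\alpha\lambda h}j\big(\chi j+(1-\chi)2^{1-j}\big)\le6\lambda h\big(\chi+2\mu(1-\chi)\big)\le12\lambda h\ell.$$
Combining this with (9) gives
$$h\psi_s\le\frac{\mathbb E[\Delta Y]}{a\lambda}-\frac{\epsilon}{24\lambda}\,\mathbb E[\Delta\,\text{charge}].\tag{10}$$

*Step 4: summing over phases.* Let $E_n$ be the event that the first $n$ phases are completed, so that $E_0$ is certain. Whether a cell belongs to phase $n$ is determined by earlier seed entries. We may therefore sum (10) over the cells of phase $n$ and take expectations.

The phase can start only on $E_n$. During the phase, $Y$ starts at $-\ln|\mathcal C|\ge-\sigma$ and never exceeds 0. The final charge is nonnegative, and it is at least $\Gamma$ on $E_{n+1}$. Since $\sigma/(a\lambda_n)\le\rho_n$ and $\epsilon\Gamma/(24\lambda_n)=2\rho_n=\rho_{n+1}$, we obtain
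$$\mathbb E\Big[\sum_{u\text{ in phase }n}h_u\psi_s[u]\Big]\le\rho_n\Pr[E_n]-\rho_{n+1}\Pr[E_{n+1}].$$
These bounds sum to $\rho_0-\rho_K\Pr[E_K]$.

Cells remain after the last phase only on $E_K$. In those cells, the triangle inequality gives $\psi_s[u]\le2|\hat z_{s_1}[u]-\hat z_s[u]|$. They therefore contribute at most $2D_{\mathcal C}\le\rho_K$ on $E_K$, and the total expectation is at most $\rho_0$. $\square$

**Proof of Lemma 2.** For a fixed seed, the output is determined by the answers. Fix the answers in all earlier phases and consider the answer strings of the next phase. Each has length at most $M$. A string determines whether another query is made and, if so, its cell and its value of $j$.

Give each string the mass $2^{-\text{charge}}$. Since $4^{-x}\le1-x$ on $[0,1/2]$, we have
$$2^{-j}+2^{-2^{1-j}}\le1.$$
The two extensions of a string thus have total mass at most that of the string. It follows that the strings of any given length have total mass at most 1, and at most $2^\Gamma$ of them have charge below $\Gamma$.

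Every full answer string of the phase either has charge below $\Gamma$ or extends such a string by one answer. There are therefore at most $3(M+1)2^\Gamma$ of them. Multiplying over the $K$ phases proves the claim. $\square$

**Proof of Theorem 1.** We first treat a set $\mathcal C$ with $D_{\mathcal C}>0$. The total length of the cells satisfies
$$\sum_uh_u\le\sum_{s\in\mathcal C}\|\hat{\boldsymbol z}_s-\hat{\boldsymbol z}_{s_1}\|\le SD_{\mathcal C}.$$
The expected number of active cells is thus at most $9\lambda_0SD_{\mathcal C}$. Set
$$M=9\lambda_0SD_{\mathcal C}\cdot\frac{15S}\delta=\frac{810\,\sigma S^2}{\beta\delta^2}.$$
If a seed has more than $M$ active cells, replace its map by the constant map $\hat{\boldsymbol z}_{s_1}$. By Markov's inequality, this happens with probability at most $\delta/(15S)$.

For $\boldsymbol z\in\mathcal G\cap\mathcal B$ and $s\in\mathcal C$, consider the error
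$$\|\boldsymbol z-\boldsymbol w\|+\|\boldsymbol w-\hat{\boldsymbol z}_s\|-\alpha\|\boldsymbol z-\hat{\boldsymbol z}_s\|.$$
It lies in $[-3SD_{\mathcal C},2SD_{\mathcal C}]$, because all three points belong to $\mathcal B$. The replacement therefore raises its mean by at most $\delta D_{\mathcal C}/3$. By Lemma 1, the new mean is at most $2\delta D_{\mathcal C}/3$.

Draw $L=\lceil(15S/\delta)^2(N+3)\sigma\rceil$ independent seeds. By Hoeffding's inequality, the average error exceeds $\delta D_{\mathcal C}$ with probability at most $e^{-2(N+3)\sigma}$. There are at most $S^{N+1}$ pairs $(\boldsymbol z,s)$, so the probability of any failure is at most $2^{-N}/(NS^2)$.

For $\boldsymbol z\in\mathcal G\setminus\mathcal B$, the projection $\boldsymbol z^\circ$ onto $\mathcal B$ lies in $\mathcal G$. It satisfies $\|\boldsymbol z-\hat{\boldsymbol z}_s\|=\|\boldsymbol z-\boldsymbol z^\circ\|+\|\boldsymbol z^\circ-\hat{\boldsymbol z}_s\|$ for $s\in\mathcal C$, so the bound extends to $\boldsymbol z$. We have proved the following statement, which is trivial when $D_{\mathcal C}=0$.

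$(\ast)$ *Except with probability $2^{-N}/(NS^2)$, inequality (5) holds with $\alpha=2+\epsilon$ and $\eta=\delta D_{\mathcal C}$ for all $\boldsymbol z\in\mathcal G$ and $s\in\mathcal C$.*

By Lemma 2, the total number of outputs is at most
$$L\big(3(M+1)2^\Gamma\big)^K=N(S/\delta)^{O(\epsilon^{-2}\log(1/\delta))}.$$
We list them by depth-first search over the answers. There are at most $NS+9\lambda_0SD_{\mathcal C}$ cells. Whenever the weights are used, they are powers of $1+\beta$ with integer exponents in $[-M,\Gamma]$. Hence all arithmetic is rational and of polynomial length. The binary digits of each $\xi_u$ are drawn only as comparisons require them, which takes polynomial expected time per comparison. Taking $\mathcal C=[S]$ proves (a).

For (b), we treat each period separately. In this paragraph and the next, all vectors denote their blocks in that period. Given $\boldsymbol z$, let $s_0$ index a nearest sample, breaking ties by index, and put
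$$\varrho=\|\boldsymbol z-\hat{\boldsymbol z}_{s_0}\|,\qquad\mathcal C=\{s\mid\|\hat{\boldsymbol z}_s-\hat{\boldsymbol z}_{s_0}\|\le7\varrho\}.$$
At most $S^2$ sets $\mathcal C$ can arise, and they can be listed in advance. For each of them, construct the maps of $(\ast)$ with accuracy $\epsilon/2$, with $\delta=\epsilon/28$, and with the same value of $L$. On input $\boldsymbol z$, the $l$th map of the period applies the $l$th map of the set $\mathcal C$ determined by $\boldsymbol z$.

Since $D_{\mathcal C}\le14\varrho$, for $s\in\mathcal C$ the left side of (5) is at most
$$(2+\epsilon/2)\|\boldsymbol z-\hat{\boldsymbol z}_s\|+\epsilon\varrho/2\le(2+\epsilon)\|\boldsymbol z-\hat{\boldsymbol z}_s\|.$$
Taking $s=s_0$ shows that the average of $\|\boldsymbol z-\boldsymbol w_l\|$ is at most $3\varrho$. For $s\notin\mathcal C$ we have $\|\boldsymbol z-\hat{\boldsymbol z}_s\|>6\varrho$. The triangle inequality then bounds the left side of (5) by $\|\boldsymbol z-\hat{\boldsymbol z}_s\|+6\varrho\le2\|\boldsymbol z-\hat{\boldsymbol z}_s\|$.

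Finally, concatenate the $l$th maps of the $T$ periods, and let $\mathcal T$ be the product of the periods' output sets. The concatenated maps are causal, and (5) adds over periods. At most $TS^2\le NS^2$ instances of $(\ast)$ are used, so the failure probability is at most $2^{-N}$. This proves (b). $\square$

**Proof of Theorem 2.** Construct the tree of Theorem 1, and let $\underline k$ be the minimum of $k$ subject to (4) and $\bar v\le\tau$. This linear program has size polynomial in $|I|$ and $\Theta$. By Propositions 1 and 2, $\underline k\le\kappa(\tau)$ for every outcome of the random choices. In particular, infeasibility implies $\kappa(\tau)=+\infty$. Otherwise, apply Proposition 3 to an optimal solution. The construction there gives a policy for any list of causal maps, and the cost bound holds whenever the list is a tracker. $\square$

**Proof of Corollary 1.** Use Theorem 1 with accuracy $\epsilon/2$. Choose either (b), or (a) with the largest admissible $\delta$ for which $\delta D\le\epsilon r/2$. Suppose the construction succeeds, and let $V$ be the infimum of $\bar v+(2+\epsilon)rk$ subject to (4). By Proposition 3, each solution of (4) gives a policy whose worst-case expected cost at radius $r$ is at most its objective value. Hence $V\ge Z_r\ge Z_0>-\infty$.

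For the upper bounds, fix a policy $\pi$. Let $H(\varrho)$ be the supremum of $\mathbb E_{\mathbb P}[f_\pi]$ over finitely supported $\mathbb P$ with $W(\mathbb P,\hat{\mathbb P})\le\varrho$. The function $H$ is nondecreasing and concave, and $H(0)$ is finite. Suppose $H(\varrho)<+\infty$ for some $\varrho>0$, and let $k\ge0$ be a supergradient at $\varrho$. Every finitely supported $\mathbb P$ then satisfies
$$\mathbb E_{\mathbb P}[f_\pi]\le H(\varrho)-k\varrho+kW(\mathbb P,\hat{\mathbb P}).$$
By Propositions 1 and 2, System (4) has a solution with $\bar v+k\varrho\le H(\varrho)$ and $\bar v\ge\mathbb E_{\hat{\mathbb P}}[f_\pi]\ge Z_0$.

Taking $\varrho=(2+\epsilon)r$ gives $V\le H((2+\epsilon)r)$. Taking $\varrho=r$ gives
$$V\le\bar v+(2+\epsilon)\big(H(r)-\bar v\big)\le Z_0+(2+\epsilon)\big(H(r)-Z_0\big).$$
Now take the infimum over $\pi$. Since $Z_r<+\infty$, the value $V$ is finite and is attained by the linear program. If costs are nonnegative, then $Z_0\ge0$, which gives the last claim. $\square$

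The next lemma is a form of the known hardness of norm maximization over polytopes (see, e.g., Brieden 2002). We prove the version that we need.

**Lemma 3.** *Fix $\gamma\in(0,1)$. Let $\mathcal Q\subseteq[-1,1]^n$ be a nonempty polytope, given as a linear image of an explicitly described polytope. It is NP-hard to distinguish the case that $\|\boldsymbol q\|\le\gamma n$ for all $\boldsymbol q\in\mathcal Q$ from the case that $\mathcal Q$ contains a point of $\{-1,1\}^n$.*

**Proof.** We use the hardness of label cover (Arora et al. 1998, Raz 1998). There is a finite alphabet $\Sigma$, depending on $\gamma$, for which the following task is NP-hard. Given a bipartite graph with a relation $R_e\subseteq\Sigma^2$ on each edge $e$, distinguish the case that some labeling of the vertices satisfies all edges from the case that every labeling satisfies at most a fraction $\gamma^4$ of them.

Consider the polytope of distributions $p_v$ on $\Sigma$ and $p_e$ on $R_e$ such that the marginals of $p_e$ are the distributions at its endpoints. If this polytope is empty, no labeling satisfies all edges, and we take $\mathcal Q=\{\boldsymbol 0\}$. Otherwise, embed $\Sigma^2$ in $\{0,1\}^m$, and let $\mathcal Q$ consist of the vectors with coordinates
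$$q_{e,\omega}=\sum_{a\in R_e}p_e(a)(-1)^{\omega^\top a},\qquad\omega\in\{0,1\}^m.$$

A labeling that satisfies all edges gives a point of $\{-1,1\}^n$. In the other case, take any point of the polytope and let $m_e=\max_ap_e(a)$. Drawing the labels independently from the $p_v$ satisfies $e$ with probability at least $m_e^2$. Hence the average of $m_e^2$ over the edges is at most $\gamma^4$. By the Cauchy–Schwarz inequality and Parseval's identity,
$$2^{-m}\sum_\omega|q_{e,\omega}|\le\Big(\sum_ap_e(a)^2\Big)^{1/2}\le m_e^{1/2}.$$
Averaging over the edges and applying Jensen's inequality gives $\|\boldsymbol q\|/n\le\gamma$. $\square$

**Proof of Theorem 3.** It suffices to treat $T=2$, since further periods can carry irrelevant coordinates that are zero in both samples. Take $\mathcal Q$ from Lemma 3 and define
$$F(\boldsymbol y)=\Big(\max_{\boldsymbol q\in\mathcal Q}\boldsymbol q^\top\boldsymbol y-\gamma n\Big)^+.$$
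Let $\boldsymbol z^1,\boldsymbol z^2\in\mathbb R^n$. A decision $\boldsymbol y\in\mathbb R^n$ is chosen in period 1, at total cost
$$\|\boldsymbol y-\boldsymbol z^1\|+\|\boldsymbol y-\boldsymbol z^2\|+F(\boldsymbol y).$$
By linear programming duality, the epigraph of this cost has a linear description of polynomial size with auxiliary variables. We make these variables recourse decisions in the last period. The model then has the form of Definition 1. Every policy costs at least the displayed amount, and equality is attainable by a Borel choice of the auxiliary variables. The samples are $(\boldsymbol 1,\boldsymbol 1)$ and $(-\boldsymbol 1,-\boldsymbol 1)$, so $D=4n$.

Suppose that $\|\boldsymbol q\|\le\gamma n$ on $\mathcal Q$. Then $F$ vanishes on $[-1,1]^n$. Choose $\boldsymbol y$ as the projection of $\boldsymbol z^1$ onto this cube. For either sign, the cost is at most
$$\|\boldsymbol z^1-\boldsymbol y\|+\|\boldsymbol y\mp\boldsymbol 1\|+\|\boldsymbol z^2\mp\boldsymbol 1\|=\|\boldsymbol z^1\mp\boldsymbol 1\|+\|\boldsymbol z^2\mp\boldsymbol 1\|.$$
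Thus $(\boldsymbol 0,1)$ certifies the policy, and (i) follows from Proposition 1.

Suppose instead that $\boldsymbol q^*\in\mathcal Q\cap\{-1,1\}^n$. Let $\mathbb P$ be uniform on $(\boldsymbol q^*,\boldsymbol 1)$ and $(\boldsymbol q^*,-\boldsymbol 1)$. Then
$$W(\mathbb P,\hat{\mathbb P})\le\tfrac12\big(\|\boldsymbol q^*-\boldsymbol 1\|+\|\boldsymbol q^*+\boldsymbol 1\|\big)=n.$$
Any policy chooses the same $\boldsymbol y$ on both paths, and
$$\|\boldsymbol y-\boldsymbol q^*\|\ge n-\boldsymbol y^\top\boldsymbol q^*,\qquad\tfrac12\big(\|\boldsymbol y-\boldsymbol 1\|+\|\boldsymbol y+\boldsymbol 1\|\big)\ge n,\qquad F(\boldsymbol y)\ge\boldsymbol y^\top\boldsymbol q^*-\gamma n.$$
Its expected cost is therefore at least $(2-\gamma)n$. Since $n=D/4$, this gives (ii). $\square$

**Proof of Theorem 4.** Consider the problem of distinguishing, in a graph on $S$ vertices, the case that there is a clique of size $T$ from the case that every clique has size at most $T/2$. This problem is NP-hard when $T$ is part of the input (Feige et al. 1996, Arora et al. 1998). Under Gap-ETH, there is $c'>0$ such that, for every sufficiently large fixed $T$, it has no randomized algorithm with running time $O(S^{c'T})$ (Chalermsook et al. 2017). We give a reduction of size polynomial in $S$ and $T$, which proves both parts.

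Identify the vertices and the sample indices with $\mathbb Z_S$, and let $R=72\alpha$. Sample $s$ has the block $R^t\boldsymbol e_s\in\mathbb R^S$ in period $t$, where $R^t$ denotes a power. Then $D\le4R^T$, so $T\delta_TD\le1$.

Let $\mathcal Q$ consist of the arrays $\boldsymbol q\in[0,1]^{T\times S}$ with $q_{t,s}+q_{t',s'}\le1$ whenever $t\ne t'$ and the vertices $s,s'$ are equal or nonadjacent. The decision in period $t$ is $\boldsymbol y^t\in\mathbb R^S$. The total cost is $\sum_t\|\boldsymbol y^t-\boldsymbol z^t\|+F(\boldsymbol y)$, where
$$F(\boldsymbol y)=80\alpha R^{T-1}\Big(\max_{a\in\mathbb Z_S}\ \max_{\boldsymbol q\in\mathcal Q}\ \sum_{t,s}\frac{q_{t,s}\,y^t_{s+a}}{R^t}-\frac{3T}4\Big)^+.$$
As in the previous proof, duality puts this cost in the form of Definition 1.

Suppose every clique has size at most $T/2$. In each period, choose $\boldsymbol y^t$ as a nearest point to $\boldsymbol z^t$ among the points $R^t\boldsymbol e_s$. The sum inside $F$ then contains one entry of $\boldsymbol q$ from each period. The entries that exceed $1/2$ belong to distinct, pairwise adjacent vertices, so there are at most $T/2$ of them. Hence the sum is at most $3T/4$, and $F=0$. The remaining cost is at most $\|\boldsymbol z-\hat{\boldsymbol z}_s\|$ for every $s$, so $\kappa(0)\le1$.

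Now suppose that $s_1,\dots,s_T$ form a clique, and assume for a contradiction that $\kappa(\delta_TD)\le\alpha$. By Proposition 1, some policy is certified by $(\boldsymbol v,2\alpha)$ with $\bar v\le\delta_TD$. Costs are nonnegative, so $\boldsymbol v\ge\boldsymbol 0$. Averaging over $a\in\mathbb Z_S$, we find a shift $a$ with $\sum_tv_{s_t+a}\le T\bar v\le1$. Let $\boldsymbol z_*$ be the path with the block $R^t\boldsymbol e_{s_t+a}$ in each period $t$.

For a given $t$, consider the path that follows $\boldsymbol z_*$ through period $t$ and follows sample $s_t+a$ thereafter. Its distance from that sample is at most $2\sum_{t'<t}R^{t'}\le4R^{t-1}$. By (3), its cost is at most
$$1+8\alpha R^{t-1}\le9\alpha R^{t-1}=R^t/8.\tag{11}$$
The policy makes the same decision in period $t$ on this path as on $\boldsymbol z_*$. Hence $\|\boldsymbol y^t(\boldsymbol z_*)-\boldsymbol z_*^t\|\le R^t/8$, and so $y^t_{s_t+a}(\boldsymbol z_*)\ge7R^t/8$ for every $t$.

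The array with $q_{t,s_t}=1$ and all other entries zero belongs to $\mathcal Q$. It follows that
$$F(\boldsymbol y(\boldsymbol z_*))\ge80\alpha R^{T-1}\cdot\frac T8\ge10\alpha R^{T-1}.$$
But (11) with $t=T$ bounds the cost of $\boldsymbol z_*$ by $9\alpha R^{T-1}$. This contradiction shows that $\kappa(\delta_TD)>\alpha$. $\square$

## B. Inapproximability under Bounded Support

If the support is restricted to a box, no finite approximation factor is possible in polynomial time unless $\mathrm P=\mathrm{NP}$, even with two stages. Take the support $[-1,1]^n$, place all samples at the origin, and let the recourse cost be $F(\boldsymbol z)$, with $F$ as in the proof of Theorem 3. In the first case of Lemma 3, $F$ vanishes on the support, so the fragility at target 0 is zero. In the second case, $F(\boldsymbol q^*)\ge(1-\gamma)n$ at distance $n$ from the origin, so the fragility is at least $1-\gamma$.

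Unrestricted support enters our upper bounds only through the existence of the corrections in Proposition 2. All paths of our trees lie in the smallest box containing the data. Suppose that a policy meets the target with fragility $k$ on a box containing the data, and that its here-and-now decision admits corrections $\boldsymbol g_{i,\pm}$ satisfying (4) at unit cost $k'$. Then (4) has a solution with $\bar v\le\tau$ and with $\max\{k,k'\}$ in place of $k$. The algorithm of Theorem 2 therefore gives the same guarantee with $\underline k\le\max\{k,k'\}$.
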